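# Global convergence analysis of a variable metric rank-1 update for strongly monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The BFGS method keeps its matrices positive definite, refers to no fixed norm, and converges globally on smooth strongly convex problems. We develop a theory of this kind for equations with nonsymmetric Jacobians. We show that one rank-1 secant update preserves positive definiteness and is the only such update that is invariant under all linear maps preserving the product $s^Ty$ of secant pairs. It satisfies a Pythagorean identity for a log-determinant divergence $\phi$.

For strongly monotone, Lipschitz continuous $F$, a damped method based on this update converges from every starting point and every positive definite initial matrix. The convergence is q-superlinear if $F'$ is Lipschitz continuous at the solution. The evaluation bounds are polynomial in an invariant measure of nonlinearity, while the initial matrix and the dimension enter through $\phi$.

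For affine $F$, $k$ undamped steps reduce the residual at least by the factor $4e^{2\phi}(8\phi/k)^{k/2}$. In dimension $n\ge 2k+2$, no deterministic method improves this worst-case bound by more than a factor depending on $\phi$ alone, even with tangents and adjoints. The upper bounds also hold for monotone inclusions, provided the linearized subproblems are solved exactly.

**Keywords:** nonlinear equations, monotone operators, quasi-Newton methods, variable metric, global convergence

## 1 Introduction

Saddle point problems, equilibrium models and implicit steps for dissipative ODEs lead to equations $F(x)=0$ in which $F:\mathbb R^n\to\mathbb R^n$ is monotone but not a gradient. With constraints they become inclusions
$$0\in F(x)+T(x), \tag{1}$$
where $T$ is a known maximal monotone operator, for instance the normal cone of a convex set. Quasi-Newton methods replace $F'$ by a matrix $A$ that is corrected by low-rank updates [Bro65, Jos79].

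Schlenkrich, Griewank and Walther [SGW06] showed that adjoint information yields rank-1 updates which combine the least change property with heredity. They proved local superlinear convergence, and a globalization followed in [SW09]. A central concern of [SGW06] is scaling. Its updates are invariant under linear maps of the domain and Broyden's update under linear maps of the range, but each depends on a fixed norm in the other space. That paper also reports that convergence could not be proved for an earlier variant designed for invariance.

For minimization this difficulty is resolved by the BFGS update, whose matrix supplies its own metric. The method converges globally [Pow76] and is governed by a log-determinant potential [BN89, Fle91]. It has superlinear rates in which the condition number appears only through its logarithm [RN21], as well as explicit global rates [JJM24].

We ask whether nonsymmetric problems admit such a variable metric theory, and show that strongly monotone ones do. The update is
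$$A_+=A+\frac{(y-As)(y+A^Ts)^T}{(y+A^Ts)^Ts}. \tag{2}$$
For strongly monotone, Lipschitz continuous $F$ and exactly solved subproblems, we prove the following.

- **Structure.** Formula (2) preserves positive definiteness whenever $s^Ty>0$, and it is characterized by its invariance. It is the least change update for a divergence $\phi(A,B)$. If $B$ has monotonicity constant $\mu$ and norm at most $L$, then $\phi(LI,B)\le\frac12\operatorname{rank}(LI-B)\ln(L/\mu)$.
- **Affine problems.** Full steps converge from any starting data, for every $T$, at the optimal superlinear rate stated in the abstract.
- **Nonlinear problems.** Let $\kappa\ge1$ bound the deviation of $F$ from some positive definite matrix $B$, in the sense of Definition 10. A damped method that knows $\kappa$ but not $B$ reduces the residual by the factor $\varepsilon$ with $O\big(\kappa^2(\phi(A_0,B)+\ln(3\kappa/\varepsilon))\big)$ evaluations. A version without parameters needs $O\big((\kappa^2+\phi(A_0,B)+\ln(1/\varepsilon))^2\big)$. If $F'$ is Lipschitz continuous at the solution, both eventually take only full steps and converge q-superlinearly.

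Formula (2) belongs to Huang's family [Hua70]. Its vector $y+A^Ts$ is the sum of the vectors used in the updates of Pearson and McCormick [Pea69]. To our knowledge the properties above are new. For symmetric matrices, $\phi$ is the S-divergence [Sra16]. The proofs use the classical description of positive subspaces by contractions [Bog74].

The closest global result is due to Jiang and Mokhtari [JM24], who learn a Jacobian approximation inside an extragradient method. Their analysis uses a fixed norm. Apart from terms involving the Lipschitz constant of $F'$, their superlinear bound has the form $(1+c\frac\mu L\sqrt{k/n})^{-k}$. It gives a constant reduction per step after order $n(L/\mu)^2$ steps. Here the polynomial dependence is on $\kappa$, which equals $1$ for every affine problem, however ill conditioned. On the other hand, when $\kappa$ is comparable to $L/\mu$, the linear rate in [JM24] is better than ours. Other related work includes a projection method with symmetric BFGS matrices [ZL08], explicit local rates for Broyden's method [LYZ21], and randomized updates of the Gauss–Newton matrix [LL26].

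Section 2.1 introduces the update and characterizes it in Theorem 5. Section 2.2 derives bounded deterioration in Lemma 7 and treats affine problems in Theorem 9. The main results on global and superlinear convergence are Theorems 13 and 15 in Section 2.3. Section 2.4 covers heredity and an adjoint variant. Section 3 discusses the implementation and proves the lower bounds, and Section 4 concludes.

## 2 Global convergence with the MR1 update

Let $\mathcal P$ be the set of real $n\times n$ matrices $A$, not necessarily symmetric, with $u^TAu>0$ for all $u\ne0$. We call them positive definite. For $A\in\mathcal P$ put
$$H_A=\tfrac12(A+A^T),\quad K_A=\tfrac12(A-A^T),\quad \|u\|_A=(u^TH_Au)^{1/2},\quad \|v\|_A^*=(v^TH_A^{-1}v)^{1/2}.$$

**Assumption 1** *The operator $T$ is maximal monotone. The function $F$ is Lipschitz continuous, and there is a $\mu>0$ with $(x'-x)^T(F(x')-F(x))\ge\mu\|x'-x\|_2^2$ for all $x,x'$.*

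The sum of a continuous strongly monotone function on $\mathbb R^n$ and a maximal monotone operator has exactly one zero [RW98, Chapter 12]. Hence (1) has a unique solution $x_*$. Any $v\in F(x)+T(x)$ is called a *residual* at $x$, and it satisfies $\mu\|x-x_*\|_2\le\|v\|_2$. For equations, $T=0$ and $v=F(x)$.

For $A\in\mathcal P$ and $\tau\ge1$, the *$\tau$-step* from $x$ is the unique $s$ with
$$0\in F(x)+(K_A+\tau H_A)s+T(x+s). \tag{3}$$
With $y=F(x+s)-F(x)$, the vector
$$v_+=y-(K_A+\tau H_A)s \tag{4}$$
is a residual at $x+s$. The case $\tau=1$ is the *full step*. If $s=0$, then $x=x_*$, and all algorithms below stop with residual zero. Otherwise $s^Ty>0$.

**Algorithm 2 (Full step method)** *Let $x_0$, a residual $v_0$ at $x_0$, and $A_0\in\mathcal P$ be given. For $i=0,1,\dots$ compute the full step $s_i$ from $x_i$ with the matrix $A_i$. Set $x_{i+1}=x_i+s_i$ and $v_{i+1}=y_i-A_is_i$, and obtain $A_{i+1}$ from (2).*

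### 2.1 The MR1 update formula

**Definition 3 (MR1 update)** *For $A\in\mathcal P$ and a pair $z=(s,y)$ with $s^Ty>0$, the matrix (2) is called the 'monotone rank-1 (MR1) update' of $A$.*

The denominator in (2) is $s^Ty+s^TAs>0$, and $A_+s=y$. As an example take $A=I$, $s=(1,0)^T$ and the Jacobian $\left(\begin{smallmatrix}1&-3\\3&1\end{smallmatrix}\right)\in\mathcal P$. Broyden's update and Method (A) of [SGW06] both give $\left(\begin{smallmatrix}1&0\\3&1\end{smallmatrix}\right)\notin\mathcal P$. The MR1 update gives $\left(\begin{smallmatrix}1&0\\3&11/2\end{smallmatrix}\right)\in\mathcal P$.

We work in $\mathbb R^{2n}$ with the indefinite form
$$[(s,y),(s',y')]=\tfrac12(s^Ty'+s'^Ty).$$
Orthogonality in $\mathbb R^{2n}$ always refers to this form. For $A\in\mathcal P$ the form is positive definite on the graph $V_A=\{(u,Au)\}$ and negative definite on $V_A^\perp=\{(u,-A^Tu)\}$. On either space we use the Euclidean length $|w|=|[w,w]|^{1/2}$. Conversely, an $n$-dimensional subspace on which the form is positive definite contains no vector $(0,y)\neq0$. It is therefore the graph of a matrix in $\mathcal P$.

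For any $z=(s,y)\in\mathbb R^{2n}$ put
$$r=y-As,\qquad c=y+A^Ts,\qquad p=\tfrac12H_A^{-1}c,\qquad q=-\tfrac12H_A^{-1}r .$$
Then $z=z^++z^-$ with $z^+=(p,Ap)\in V_A$ and $z^-=(q,-A^Tq)\in V_A^\perp$. The lengths satisfy
$$|z^+|=\tfrac12\|c\|_A^*,\qquad |z^-|=\tfrac12\|r\|_A^*,\qquad |z^+|^2-|z^-|^2=s^Ty. \tag{5}$$
If $s^Ty>0$, we can therefore write
$$z=\sqrt{s^Ty}\,(e\cosh\theta+f\sinh\theta) \tag{6}$$
with unit vectors $e\in V_A$, $f\in V_A^\perp$ and a number $\theta=\theta_A(z)\ge0$. We call $\theta$ the *angle* between $z$ and $A$. Since $c$ and $r$ equal $(y-K_As)\pm H_As$, we have
$$\sinh\theta_A(z)=\frac{\|y-As\|_A^*}{2\sqrt{s^Ty}},\qquad \cosh2\theta_A(z)=\frac{\|s\|_A^2+(\|y-K_As\|_A^*)^2}{2\,s^Ty}. \tag{7}$$
The Cauchy–Schwarz inequality in $V_A$ gives
$$[z,w]\le\sqrt{s^Ty}\;|w|\cosh\theta_A(z)\qquad\text{for all } w\in V_A. \tag{8}$$

We also need the *partial update* of length $\eta\in(0,\theta]$,
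$$A^\eta=A+\frac{2t\,rc^T}{c^TH_A^{-1}(c-tr)},\qquad t=\frac{\tanh\eta}{\tanh\theta}, \tag{9}$$
and we set $A^0=A$. The denominator is positive by (5). Since $c-r=2H_As$, the choice $\eta=\theta$ gives $A^\theta=A_+$.

**Lemma 4 (Positive definiteness)** *Let $A\in\mathcal P$, $s^Ty>0$ and $N=V_A\cap z^\perp$. For $0\le\eta\le\theta$, the graph of $A^\eta$ is the orthogonal sum*
$$N\oplus\mathbb R\,(e\cosh\eta+f\sinh\eta).$$
*In particular $A^\eta\in\mathcal P$, and $V_{A_+}=N\oplus\mathbb Rz$.*

**Proof:** The space $N=V_A\cap e^\perp=\{(u,Au):c^Tu=0\}$ has dimension $n-1$ and lies in the graph of $A^\eta$. The case $\eta=0$ is clear. For $\eta>0$, the vector $e\cosh\eta+f\sinh\eta$ is a multiple of
$$z^++tz^-=(u,Au+tr),\qquad u=p+tq.$$
Since $2c^Tu$ is the denominator in (9), we have $A^\eta u=Au+tr$. So this vector also lies in the graph. It is orthogonal to $N$, and the form is positive on it and positive definite on $N$. □

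Let $\mathcal O$ be the group of linear maps of $\mathbb R^{2n}$ that preserve $s^Ty$. These maps carry graphs of monotone operators to graphs of monotone operators. They act on $\mathcal P$ by $V_{gA}=gV_A$. Examples are

- the changes of variables $(s,y)\mapsto(Ms,M^{-T}y)$,
- the inversion $(s,y)\mapsto(y,s)$,
- the addition of a skew matrix, $(s,y)\mapsto(s,y+Ks)$.

**Theorem 5 (Characterization)** *Suppose a rule assigns to each $A\in\mathcal P$ and each $z=(s,y)$ with $s^Ty>0$ a matrix $U(A,z)\in\mathcal P$ with $U(A,z)s=y$. Then $U(gA,gz)=gU(A,z)$ holds for all $g\in\mathcal O$ and all $A,z$ if and only if $U$ is the MR1 update.*

**Proof:** The description $V_{A_+}=(V_A\cap z^\perp)\oplus\mathbb Rz$ shows that the MR1 update is invariant.

Conversely, let $g$ be $-I$ on $N$ and $I$ on $N^\perp$. Then $g\in\mathcal O$, $gz=z$ and $gA=A$. Hence the graph $W$ of $U(A,z)$ is invariant under $g$, so that
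$$W=(W\cap N)\oplus(W\cap N^\perp).$$
The space $N^\perp$ has dimension $n+1$ and contains $V_A^\perp$, which meets $W$ only in zero. Thus $\dim(W\cap N^\perp)\le1$, and therefore $N\subset W$. Since also $z\in W$, we obtain $W=V_{A_+}$. □

The theorem makes no assumption on the rank or the continuity of the rule.

### 2.2 Bounded deterioration and affine problems

For $A,B\in\mathcal P$ define
$$\phi(A,B)=\ln\det\frac{A^T+B}{2}-\frac12\ln\det H_A-\frac12\ln\det H_B .$$
We have $[(u,Au),(u',Bu')]=\frac12u^T(A^T+B)u'$. Hence, for orthonormal bases $(e_i)$ of $V_A$ and $(e_j')$ of $V_B$,
$$\exp\phi(A,B)=\big|\det([e_i,e_j'])\big|. \tag{10}$$
Throughout, $\psi(t)=\ln\cosh t$. This function is even, convex and 1-Lipschitz, and $\psi(t)\le t^2/2$.

**Lemma 6** *For $A,B\in\mathcal P$ there are numbers $d_1\ge\dots\ge d_n\ge0$, exactly $\operatorname{rank}(A-B)$ of them positive, such that*
$$\phi(A,B)=\sum_j\psi(d_j),\qquad e^{-2d_1}H_A\preceq H_B\preceq e^{2d_1}H_A .$$
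*Thus the norms defined by $A$ and $B$, and likewise their dual norms, differ at most by the factor $e^{d_1}\le2e^{\phi(A,B)}$. For $B=A^\eta$ one has $d_1=\eta$ and $d_j=0$ for $j>1$.*

**Proof:** Since $V_B\cap V_A^\perp=\{0\}$, there is a linear map $C:V_A\to V_A^\perp$ with $V_B=\{w+Cw:w\in V_A\}$. Positivity of the form on $V_B$ gives $|Cw|<|w|$ for $w\ne0$.

Take a singular value decomposition $Ce_j=f_j\tanh d_j$. The vectors
$$e_j'=e_j\cosh d_j+f_j\sinh d_j,\qquad f_j'=e_j\sinh d_j+f_j\cosh d_j$$
form orthonormal bases of $V_B$ and $V_B^\perp$. So (10) gives the formula for $\phi$. The rank statement follows from $\ker C=V_A\cap V_B$.

The change between the bases $(e_j,f_j)$ and $(e'_j,f'_j)$ has singular values $e^{\pm d_j}$. By (5), the coordinate vectors of $(0,v)$ in these bases have Euclidean lengths $\|v\|_A^*/\sqrt2$ and $\|v\|_B^*/\sqrt2$. This proves the comparison of $H_A^{-1}$ and $H_B^{-1}$, and hence of $H_A$ and $H_B$. The last assertion follows from Lemma 4. □

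In particular $\phi(A,B)\ge0$, with equality only for $A=B$. Suppose that $A=LI$, $H_B\succeq\mu I$ and $\|B\|_2\le L$. Since $d_j=\theta_A(e'_j)$, formula (7) yields $\cosh^2d_j\le\cosh2d_j\le L/\mu$. Therefore
$$\phi(LI,B)\le\tfrac12\operatorname{rank}(LI-B)\,\ln(L/\mu). \tag{11}$$

All convergence results rest on the next lemma.

**Lemma 7 (Bounded deterioration)** *Let $A,B\in\mathcal P$ and $z=(s,y)$ with $s^Ty>0$. There is a number $\beta$ with $|\beta-\theta_A(z)|\le\theta_B(z)$ such that*
$$\phi(A^\eta,B)=\phi(A,B)-\psi(\beta)+\psi(\beta-\eta)\qquad\text{for }0\le\eta\le\theta_A(z). \tag{12}$$

**Proof:** Write $\theta=\theta_A(z)$. Extend the vector $e_1=e$ from (6) to an orthonormal basis $(e_j)$ of $V_A$. With $C$ as in the previous proof, the vectors $w_j=e_j+Ce_j$ form a basis of $V_B$, and $([e_i,w_j])$ is the identity matrix. Since $|[f,Ce]|\le|Ce|<1$, we can define $\beta$ by $\tanh\beta=-[f,Ce]$.

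By Lemma 4, replacing $e_1$ by $e\cosh\eta+f\sinh\eta$ gives an orthonormal basis of $V_{A^\eta}$. This changes only the first row of $([e_i,w_j])$. The determinant becomes
$$\cosh\eta-\tanh\beta\,\sinh\eta=\frac{\cosh(\beta-\eta)}{\cosh\beta}.$$
The ratio of the two determinants does not depend on the basis of $V_B$, so (10) gives (12).

Finally, $|w_1|^2=1-|Ce|^2\le1/\cosh^2\beta$. Applying (8) to $B$ and $w_1$ yields
$$\cosh\theta_B(z)\ge\frac{\cosh\theta-\tanh\beta\,\sinh\theta}{|w_1|}\ge\cosh(\beta-\theta).\qquad\square$$

If $Bs=y$, then $\theta_B(z)=0$ and $\beta=\theta_A(z)$. We obtain the Pythagorean identity
$$\phi(A,B)=\phi(A,A_+)+\phi(A_+,B),\qquad \phi(A,A_+)=\psi(\theta_A(z)). \tag{13}$$
Hence $A_+$ is the unique minimizer of $\phi(A,\cdot)$ among all positive definite matrices that satisfy the secant condition. This least change property involves no fixed norm.

The angle also controls the residual.

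**Lemma 8** *Suppose Assumption 1 holds. Let $v$ be a residual at $x$, let $s\neq0$ be the $\tau$-step, and put $\theta=\theta_A(s,y)$. Then*

*(i) $\tau\|s\|_A\le\|v\|_A^*$;*

*(ii) if $\tau=1$, then $\|v_+\|_{A_+}^*\le2\sinh\theta\,\|s\|_A\le2\sinh\theta\,\|v\|_A^*$;*

*(iii) if $\cosh2\theta\le\tau$, then $\|v_+\|_A^*\le\sqrt{1-\tau^{-2}}\;\|v\|_A^*$.*

**Proof:** We have $v-F(x)\in T(x)$ and $-F(x)-(K_A+\tau H_A)s\in T(x+s)$. Monotonicity of $T$ gives $\tau\|s\|_A^2\le-v^Ts$, which implies (i).

For (ii), write $(0,v_+)=z-w$, where $z=(s,y)\in V_{A_+}$ and $w=(s,As)\in V_A$. By (5) applied to $A_+$, the component of $w$ in $V_{A_+}^\perp$ has length $\frac12\|v_+\|_{A_+}^*$. This space is the orthogonal sum of $V_A^\perp\cap f^\perp$ and the line through the unit vector $f'=e\sinh\theta+f\cosh\theta$. The vector $w$ is orthogonal to the first summand. Hence
$$\tfrac12\|v_+\|_{A_+}^*=|[w,f']|=\sinh\theta\,|[w,e]|\le\sinh\theta\,\|s\|_A.$$

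For (iii), put $g=y-K_As$, so that $v_+=g-\tau H_As$. By (7),
$$(\|v_+\|_A^*)^2=(\|g\|_A^*)^2-2\tau s^Ty+\tau^2\|s\|_A^2\le(\tau^2-1)\|s\|_A^2 .$$
Now apply (i). □

Part (iii) is a form of Zarantonello's contraction estimate [Zar60].

**Theorem 9 (Affine problems)** *Let $F$ be affine with Jacobian $J\in\mathcal P$, and let $T$ be maximal monotone. For any starting data and $\phi=\phi(A_0,J)$, Algorithm 2 satisfies*
$$\|v_k\|_{A_0}^*\le4e^{2\phi}\Big(\frac{8\phi}{k}\Big)^{k/2}\|v_0\|_{A_0}^*\qquad\text{for all }k\ge1 .$$

**Proof:** Put $\theta_i=\theta_{A_i}(s_i,y_i)$, $\phi_i=\phi(A_i,J)$ and $\lambda_i=\|v_i\|_{A_i}^*$. By (13) we have $\phi_{i+1}=\phi_i-\psi(\theta_i)$, and so $\sum_i\psi(\theta_i)\le\phi$. Lemma 8 (ii) gives
$$e^{\phi_{i+1}}\lambda_{i+1}\le2\tanh\theta_i\;e^{\phi_i}\lambda_i.$$
Moreover $\tanh^2\theta=1-e^{-2\psi(\theta)}\le2\psi(\theta)$. The inequality of arithmetic and geometric means now yields
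$$e^{\phi_k}\lambda_k\le e^{\phi}(8\phi/k)^{k/2}\lambda_0.$$
Two applications of Lemma 6 show that $\|v_k\|^*_{A_0}\le2e^{\phi}\|v_k\|_J^*\le4e^{\phi+\phi_k}\lambda_k$. □

By (11), this is a rate of the type proved for BFGS on quadratics in [RN21]. Here it holds without symmetry, with arbitrary convex constraints, and for every $A_0\in\mathcal P$.

### 2.3 Global convergence for nonlinear problems

**Definition 10 (Nonlinearity)** *For $B\in\mathcal P$, let $\kappa(B)$ be the smallest number $\kappa\ge1$ such that*
$$\cosh2\theta_B\big(x'-x,\,F(x')-F(x)\big)\le\kappa$$
*for all distinct $x,x'$ in the domain of $T$.*

Under Assumption 1 this number is finite for every $B$. Formula (7) gives three examples.

- If $F$ is affine, then $\kappa(F')=1$.
- If $F$ has the constants $\mu$ and $L$ with respect to some norm $(u^TMu)^{1/2}$, $M=M^T$, and its dual, then $\kappa(LM)\le L/\mu$.
- If $F(x)=Bx+R(x)$ with $\|R(x')-R(x)\|_B^*\le\frac12\|x'-x\|_B$, then $\kappa(B)\le5/4$. This holds whatever the condition number and the skew part of $B$ are.

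There is no objective function to serve as a merit function. We therefore measure the residual in the current metric and charge each update according to its length. Let $\tau:[0,\infty)\to[8,\infty)$ be a nondecreasing function. Two choices are of interest:

(A) $\tau(\ell)=8\bar\kappa$, where $\bar\kappa\ge\kappa(B)$ for some $B\in\mathcal P$. The matrix $B$ need not be known.

(B) $\tau(\ell)=8\sqrt{1+\ell}$, which requires no information about $F$.

**Algorithm 11 (Damped MR1 method)** *Let $x_0$, a residual $v_0$ at $x_0$, and $A_0\in\mathcal P$ be given. For $i=0,1,\dots$ put $\lambda_i=\|v_i\|_{A_i}^*$ and proceed as follows.*

1. *Perform one iteration of Algorithm 2 from $(x_i,v_i,A_i)$ and call the result $(x,v,A)$. Set $\ell:=\theta_i:=\theta_{A_i}(s_i,y_i)$.*
2. *While $e^{7\ell}\|v\|_A^*>\frac12\lambda_i$, compute the $\tau(\ell)$-step $s$ from $x$ and its angle $\theta=\theta_A(s,y)$.*
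   - *If $\cosh2\theta\le\tau(\ell)$, make a 'move': $x:=x+s$ and $v:=v_+$.*
   - *Otherwise make a partial update: $A:=A^\eta$ with $\eta=1$, and $\ell:=\ell+1$.*
3. *Set $(x_{i+1},v_{i+1},A_{i+1}):=(x,v,A)$ and $\ell_i:=\ell$.*

The partial update is defined, because $\cosh2\theta>8$ implies $\theta>1.38$. An iteration depends only on $(x_i,v_i,A_i)$. It is invariant under the substitution $x\mapsto Mx$, $v\mapsto M^{-T}v$, $A\mapsto M^{-T}AM^{-1}$, with $F$ and $T$ transformed accordingly.

Put
$$S_i=\sum_{j<i}\ell_j,\qquad G_i=S_i+i\ln2 .$$
By Lemmas 6 and 7, an update of length $\eta$ changes the norms at most by the factor $e^\eta$ and changes $\phi(\cdot,B)$ at most by $\eta$. During iteration $i$, the norms of $A$ and $A_0$ therefore differ at most by the factor $e^{S_i+\ell}$. Together with the test in step 2 we obtain
$$\phi(A_i,B)\le\phi(A_0,B)+S_i,\qquad \lambda_i\le2^{-i}e^{-7S_i}\lambda_0,\qquad \|v_i\|_{A_0}^*\le e^{-G_i}\lambda_0 . \tag{14}$$

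For the rest of this subsection, fix any $B\in\mathcal P$ and any integer $\ell_*\ge0$ with
$$\tau(\ell_*)\ge8\kappa(B). \tag{15}$$
For choice (A) we take the matrix $B$ mentioned there and $\ell_*=0$. For choice (B), every $B$ is admissible with $\ell_*=\lceil\kappa(B)^2\rceil$. We write
$$\kappa=\kappa(B),\qquad \Gamma=\phi(A_0,B)+\ln(3\kappa)+2\ell_*>1 .$$

**Lemma 12** *Suppose Assumption 1 and (15) hold. Then every iteration of Algorithm 11 terminates, and*
$$\ell_i\le\tfrac52(S_i+\Gamma). \tag{16}$$
*The loop in step 2 is not entered if $\theta_i\le0.1$. In any case it has at most $31\,\tau(\ell_i)^2\ell_i$ passes.*

**Proof:** Define $\omega\ge0$ by $\cosh2\omega=\kappa$. Every pair generated by the algorithm has $\theta_B\le\omega$.

By Lemma 7 and $\cosh\beta\ge e^\beta/2$, the update in step 1 multiplies $\exp\phi(\cdot,B)$ by at most
$$2\cosh\omega\;e^{\omega-\theta_i}=(1+e^{2\omega})e^{-\theta_i}\le3\kappa e^{-\theta_i}.$$

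At most $\ell_*$ partial updates are made while $\ell<\ell_*$, and each raises $\phi(\cdot,B)$ by at most $1$. At any other partial update we have $\cosh2\theta>8\cosh2\omega$. This gives $e^{2(\theta-\omega)}>8$, and hence $\beta\ge\theta-\omega>1$. By convexity of $\psi$, such an update lowers $\phi(\cdot,B)$ by
$$\psi(\beta)-\psi(\beta-1)\ge\psi(1)>\tfrac25.$$
After $U$ partial updates we have $\ell=\theta_i+U$ and
$$0\le\phi(A,B)\le\phi(A_0,B)+S_i+\ln(3\kappa)-\theta_i+\tfrac75\ell_*-\tfrac25U\le S_i+\Gamma-\tfrac25\ell .$$
So $\ell$ obeys the bound (16) throughout the iteration.

By Lemmas 6 and 8, after $m$ moves we have
$$\|v\|_A^*\le\lambda_i\exp\Big(\ell-\frac{m}{2\tau(\ell)^2}\Big). \tag{17}$$
A further pass thus requires $m<2\tau(\ell)^2(8\ell+\ln2)$. Hence the loop terminates.

If $\theta_i\le0.1$, then $2e^{7\theta_i}\sinh\theta_i<\frac12$, and by Lemma 8 (ii) the loop is not entered. Otherwise $\ell_i>0.1$. Since $\tau\ge8$, the number of passes is then at most
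$$\ell_i+1+2\tau(\ell_i)^2(8\ell_i+\ln2)\le31\,\tau(\ell_i)^2\ell_i.\qquad\square$$

**Theorem 13 (Global convergence)** *Suppose Assumption 1 and (15) hold. For any starting data, the iterates of Algorithm 11 converge to $x_*$. Let $0<\varepsilon<1$ and $W=4(\Gamma+\ln(1/\varepsilon))$. Then a residual with $\|v_i\|_{A_0}^*\le\varepsilon\|v_0\|_{A_0}^*$ is found after at most*
$$32\,\tau(W)^2\,W$$
*evaluations of $F$. With absolute constants, this number is*
$$O\Big(\bar\kappa^2\big(\phi(A_0,B)+\ln(3\bar\kappa/\varepsilon)\big)\Big)\qquad\text{for choice (A),}$$
$$O\Big(\inf_{B\in\mathcal P}\big(\phi(A_0,B)+\kappa(B)^2+\ln(1/\varepsilon)\big)^2\Big)\qquad\text{for choice (B).}$$

**Proof:** Convergence follows from Lemma 12, from (14), and from $\mu\|x_i-x_*\|_2\le\|v_i\|_2$.

Let $k$ be the first index with $G_k\ge\ln(1/\varepsilon)$. By (14), the residual $v_k$ is small enough. From $G_{k-1}<\ln(1/\varepsilon)$ and (16) we get
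$$k+1\le W,\qquad S_k\le\tfrac72S_{k-1}+\tfrac52\Gamma\le W.$$
Apart from $F(x_0)$, each full step and each pass costs one evaluation. By Lemma 12 the total is at most $k+1+31\,\tau(W)^2S_k$. □

Differentiability has not been used so far. For superlinear convergence we add the smoothness condition of [SGW06], stated locally and in invariant form.

**Assumption 14** *The Jacobian $J=F'(x_*)$ exists, and there is an $M>0$ with the following property. Whenever $M\|x-x_*\|_J\le\frac12$, the function $F$ is differentiable at $x$ and*
$$\|(F'(x)-J)u\|_J^*\le M\|x-x_*\|_J\,\|u\|_J\qquad\text{for all }u .$$

Here $J\in\mathcal P$ by Assumption 1. Such an $M$ exists if $F$ is differentiable near $x_*$ and $F'$ is Lipschitz continuous at $x_*$. No further condition is imposed on $T$. In particular, strict complementarity is not needed.

**Theorem 15 (Superlinear convergence)** *Suppose Assumptions 1 and 14 and condition (15) hold. Put*
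$$\Lambda=\phi(A_0,J)+5\Gamma+\ln(1+12M\lambda_0).$$
*Then Algorithm 11 has the following properties.*

*(i) The loop in step 2 has at most $9300\,\Lambda\,\tau(300\Lambda)^2$ passes in the entire run. From some index on, the method coincides with Algorithm 2.*

*(ii) For all $k\ge1$,*
$$\|v_k\|_{A_0}^*\le\Big(\frac{224\,\Lambda}{k}\Big)^{k/2}\|v_0\|_{A_0}^* .$$

*(iii) Unless the method stops at $x_*$, the iterates $x_i$ converge q-superlinearly.*

**Proof:** We first locate the points at which $F$ is evaluated. Suppose that $x$ and $x+s$ both have $J$-distance at most $\delta/M$ from $x_*$, where $\delta\le\frac12$. The mean value inequality gives $\|y-Js\|_J^*\le\delta\|s\|_J$. With (7) this implies
$$s^Ty\ge\tfrac12\|s\|_J^2,\qquad \theta_J(s,y)\le\delta. \tag{18}$$

Let $v$ be a residual at $x_*+h$, where $h\neq0$, and put $t=\min\{1,1/(2M\|h\|_J)\}$. Monotonicity of $T$ and $F$, together with (18), gives
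$$v^Th\ge h^T\big(F(x_*+th)-F(x_*)\big)\ge\tfrac t2\|h\|_J^2.$$
Hence
$$\|v\|_J^*\ge\min\Big\{\tfrac12\|h\|_J,\ \frac1{4M}\Big\}. \tag{19}$$

Consider any step $s$ of iteration $i$, taken from a state $(x,v,A)$. For the full step we read $\ell=0$. Put
$$\varrho=2\exp\big(\phi(A_0,J)+S_i+\ell\big)\,\|v\|_A^* .$$
By Lemma 6 and Lemma 8 (i), both $\|v\|_J^*$ and $\|s\|_J$ are at most $\varrho$. By (17), (14) and (16),
$$\varrho\le2^{1-i}\lambda_0\exp\big(\phi(A_0,J)-6S_i+2\ell\big)\le\frac{e^{\Lambda-G_i}}{6M}.$$

Let $i_0\geq1$ be the first index with $G_{i_0}\ge\Lambda$. By (16),
$$S_{i_0}\le\tfrac72\Lambda+\tfrac52\Gamma\le4\Lambda.$$
For $i\ge i_0$, inequality (19) gives $\|x-x_*\|_J\le2\varrho$, and hence $\|x+s-x_*\|_J\le3\varrho$. By (18), every pair of iteration $i\ge i_0$ therefore satisfies
$$\theta_J(s,y)\le\omega_i:=2^{-1-(i-i_0)},\qquad\text{and}\qquad\sum_{i\ge i_0}\psi(\omega_i)\le\tfrac16 .$$

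Next we apply Lemma 7 with the reference matrix $J$, for $i\ge i_0$. The update in step 1 adds at most $\psi(\omega_i)-\psi(\beta_i)$ to $\phi(\cdot,J)$, where $|\beta_i-\theta_i|\le\omega_i$. A partial update has $\beta>1.38-0.5$, so it lowers $\phi(\cdot,J)$ by at least $\psi(0.88)-\psi(0.12)>\frac13$. Consequently the sequence $\phi(A_i,J)$ is bounded. If $U_i$ denotes the number of partial updates in iteration $i$, then
$$\sum_{i\ge i_0}\big(\psi(\beta_i)+\tfrac13U_i\big)\le\phi(A_0,J)+S_{i_0}+\tfrac16 .$$
Convexity of $\psi$ and the inequality $\cosh2t\le\cosh^4t$ give $\psi(\theta_i)\le2\psi(\beta_i)+2\psi(\omega_i)$. For $i<i_0$ we use $\psi(\theta_i)+\frac23U_i\le\ell_i$. Altogether,
$$\sum_{i\ge0}\big(\psi(\theta_i)+\tfrac23U_i\big)\le2\phi(A_0,J)+3S_{i_0}+\tfrac23\le14\Lambda . \tag{20}$$

(i) An iteration that enters the loop has $\theta_i>0.1$. Since $\psi(t)/t$ increases, this implies $\theta_i\le21\psi(\theta_i)$. By (20), the numbers $\ell_i$ of all such iterations sum to at most $294\Lambda$. The claim now follows from Lemma 12.

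(ii) Put $\rho_i=e^{\ell_i}\lambda_{i+1}/\lambda_i$. Then $\|v_k\|_{A_0}^*\le e^{S_k}\lambda_k=\lambda_0\prod_{i<k}\rho_i$.

- If $\theta_i\le0.1$, the loop is not entered. Lemma 8 (ii) gives $\rho_i\le e^{2\theta_i}-1\le2.22\,\theta_i$, and on this range $\theta_i^2\le2.01\,\psi(\theta_i)$.
- If $\theta_i>0.1$, the test in step 2 gives $\rho_i^2\le\frac14e^{-1.2}<16\,\psi(0.1)$.

In both cases $\rho_i^2\le16\,\psi(\theta_i)$. The claim follows from (20) and the inequality of arithmetic and geometric means.

(iii) Since $\phi(A_i,J)$ is bounded, Lemma 6 shows that the norms of the matrices $A_i$ are uniformly equivalent to $\|\cdot\|_2$. Moreover $\theta_i\to0$ by (20). For large $i$, part (i) and Lemma 8 (ii) give
$$\mu\|x_{i+1}-x_*\|_2\le\|v_{i+1}\|_2=o(\|x_{i+1}-x_i\|_2).$$
By the triangle inequality, $\|x_{i+1}-x_*\|_2=o(\|x_i-x_*\|_2)$. □

### 2.4 Heredity and variants of the MR1 update

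Earlier secant conditions survive if the pairs are orthogonal. As with the projected updates of [GS78], this leads to an update for several pairs.

**Lemma 16 (Heredity)** *Let $A\in\mathcal P$, and let $S,Y\in\mathbb R^{n\times m}$ be such that $S^TY+Y^TS$ is positive definite. Orthogonalize the $m$ column pairs with respect to $[\cdot,\cdot]$ and apply the MR1 update to them in turn. The resulting matrix $\bar A\in\mathcal P$ satisfies $\bar AS=Y$, and*
$$\phi(A,B)=\phi(A,\bar A)+\phi(\bar A,B)\qquad\text{for all }B\in\mathcal P\text{ with }BS=Y .$$

**Proof:** The form is positive definite on the span of the pairs, so the orthogonalization is possible. By Lemma 4, an update with $z$ retains every vector of the graph that is orthogonal to $z$. Hence $\bar AS=Y$. By (13), the difference $\phi(A,B)-\phi(\bar A,B)$ is the same for all admissible $B$. Choosing $B=\bar A$ identif it. □

The hypothesis is also necessary if $S$ has full column rank. Symmetric positive definite updates need in addition that $S^TY$ is symmetric [Sch83].

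Automatic Differentiation provides two further variants. The pair $(s,F'(x)s)$ gives the direct tangent condition. Updating $A^T$ with the pair $(\sigma,F'(x)^T\sigma)$ gives
$$A_+=A+\frac{(A+F'(x)^T)\sigma\,\sigma^T(F'(x)-A)}{\sigma^T(A+F'(x)^T)\sigma}.$$
This is the variable metric counterpart of the adjoint tangent update in [SGW06]. It satisfies $\sigma^TA_+=\sigma^TF'(x)$. Since $\phi(A^T,B^T)=\phi(A,B)$, it inherits positive definiteness and the least change property.

## 3 Implementation and lower bounds

### 3.1 Algorithmic implementation

For $T=0$ one maintains factorizations of $A$, of $H_A$, and of $K_A+\tau H_A$. An update changes these matrices by rank at most two. After the initial factorizations, Algorithm 2 and choice (A) of Algorithm 11 therefore cost $O(n^2)$ operations per evaluation of $F$.

For choice (B) one may round $\tau$ up to a power of two. This preserves the bounds up to constants and requires one factorization for each value that occurs.

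If $T$ is a normal cone, (3) is a strongly monotone affine variational inequality. The cost of solving it is not included in our counts. We report no numerical experiments, and the constants were chosen for ease of proof.

### 3.2 Lower bounds

Let $T=0$, $x_0=0$ and $A_0=I$. Consider any deterministic method that makes $k$ adaptive calls and then outputs a point $\hat x$. Each call returns a value $F(x)$, a tangent $F'(x)u$, or an adjoint $F'(x)^Tu$. Memory and arithmetic are unrestricted. The proof below uses the resisting oracle technique [Nem92].

**Theorem 17** *Let $k\ge1$ and $n\ge2k+2$, and fix such a method.*

*(i) For every $\phi>0$ there is an affine $F$ with $F'\in\mathcal P$, $\phi(I,F')\le\phi$ and*
$$\|F(\hat x)\|_2\ge e^{-8\phi}\Big(\frac{8\phi}k\Big)^{k/2}\|F(0)\|_2>0 .$$

*(ii) For every $\bar\kappa\ge\sqrt2$ there is an affine $F$ with $F'\in\mathcal P$, $\kappa(I)\le\bar\kappa$ and*
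$$\|F(\hat x)\|_2\ge\bar\kappa^{-1}e^{-k/\bar\kappa^2}\|F(0)\|_2>0 .$$

**Proof:** For $a>0$, $0<\gamma<1$ and orthonormal vectors $u_1,\dots,u_{k+1}\in\mathbb R^n$ let
$$F(x)=a(x+\gamma Zx-u_1),\qquad Z=\sum_{j=1}^ku_{j+1}u_j^T .$$
Then $F'\in\mathcal P$, because $\|Z\|_2=1$.

Let $q_j$ be the point of the $j$-th call if it asks for a value, and its direction otherwise. Put $q_{k+1}=\hat x$. After seeing $q_j$, choose $u_j$ orthogonal to $q_1,\dots,q_j$ and $u_1,\dots,u_{j-1}$. The dimension permits this. The answer to the $j$-th call then depends only on $u_1,\dots,u_j$, so the construction is consistent.

The vector $w=\sum_{j=1}^{k+1}(-\gamma)^{k+1-j}u_j$ satisfies $(I+\gamma Z^T)w=u_{k+1}$. Since $u_{k+1}^T\hat x=0$, we have $|w^TF(\hat x)|=a\gamma^k$. With $\|w\|_2^2\le1/(1-\gamma^2)$ this gives
$$\|F(\hat x)\|_2\ge\gamma^k\sqrt{1-\gamma^2}\;\|F(0)\|_2. \tag{21}$$

(i) Take $a=1$ and $\gamma^2=8\phi/(k+8\phi)$. The matrix $Z$ is nilpotent. The spectrum of $X=\frac12(Z+Z^T)$ lies in $[-1,1]$ and is symmetric about zero, and $\operatorname{tr}X^2=k/2$. Therefore
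$$\phi(I,F')=-\tfrac12\ln\det(I+\gamma X)=-\tfrac14\ln\det(I-\gamma^2X^2)\le\frac{k\gamma^2}{8(1-\gamma^2)}=\phi .$$
The factor in (21) equals $(8\phi/k)^{k/2}(1+8\phi/k)^{-(k+1)/2}$, and the last term is at least $e^{-8\phi}$.

(ii) Take $a=\bar\kappa$ and $\gamma^2=1-\bar\kappa^{-2}$. Every pair satisfies $\|y-\bar\kappa s\|_2^2\le(\bar\kappa^2-1)\|s\|_2^2$. By (7) this means $\kappa(I)\le\bar\kappa$. The claim follows from (21) and $\gamma\ge e^{-1/\bar\kappa^2}$. □

Algorithm 2 computes $x_k$ from $k$ values of $F$. Part (i) thus shows that Theorem 9 is sharp, including the constant $8$, up to a factor independent of $k$ and $n$. Part (ii) shows that the term $\bar\kappa^2\ln(1/\varepsilon)$ in Theorem 13 cannot be improved in order for $\varepsilon\le\bar\kappa^{-2}$ and large $n$, even if $B$ is known.

## 4 Conclusion

For strongly monotone Lipschitz problems, the main properties of variable metric methods do not depend on symmetry. A single rank-1 update, determined by its invariance, preserves positive definiteness and has the least change property. With damping it converges globally, and it converges superlinearly when $F'$ is Lipschitz continuous at the solution. On affine problems its worst-case rate in large dimension is optimal among deterministic methods, up to a factor depending on $\phi$ alone.

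Two questions remain open. The lower bounds do not show that the product $\bar\kappa^2\phi(A_0,B)$ in Theorem 13 is necessary, and a sum might be attainable. It is also open whether the adjoint variant can be arranged to reach the r-order established in [SGW06].
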